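# Product Ranking with Multiple Purchases: A Dichotomy for Purchase Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ranking model of Xu et al. (NeurIPS 2022), a consumer scans a list and buys products until her attention span or her purchase budget runs out. When both are geometric, sorting gives an optimal ranking, and $\tilde O(\sqrt T)$ regret can be attained efficiently. We determine how far the assumption on the budget can be relaxed. The dividing line is a decreasing failure rate (DFR). For every DFR budget, a $(1-\epsilon)$-optimal ranking of $N$ products can be found in time quasi-polynomial in $N/\epsilon$. The time is fully polynomial if the distribution also has finite rank, as every finite mixture of geometric distributions does. For every other fixed budget distribution, including a budget of exactly two, the problem is strongly NP-hard, even with a geometric attention span. Online learning has the same boundary. DFR budgets admit $\tilde O(\sqrt T)$ regret against the optimal ranking in quasi-polynomial time, and in polynomial time for a known distribution of finite rank. For any other budget, regret $\mathrm{poly}(N)\,T^{1-\alpha}$ in polynomial time would imply NP = RP.

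## 1 Introduction

A consumer who buys a product near the top of a list is less likely to buy the products below it. The size of this effect depends on how many purchases she is prepared to make. Xu et al. [17] model it with a random purchase budget, alongside a random attention span. They assume that both are geometric, derive an optimal sorting rule, and use it to design learning algorithms. They name the geometric assumption as a limitation and leave its relaxation open.

For the budget, the assumption says that a consumer's tenth purchase is as likely to be her last as her first one is. It can fail in two directions. If consumers become satiated, the chance of stopping rises with each purchase. If the population mixes light and heavy buyers, it falls, because the light buyers leave first. The difference matters for revenue: we show that every sorting rule can lose an unbounded factor under a mixture of geometric budgets.

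In this paper, we classify all budget distributions. The two directions turn out to have opposite complexity, and the geometric distribution lies on the boundary between them. A single increase anywhere in the failure rate makes the problem strongly NP-hard. If there is no increase, optimal rankings have a recursive structure that can be searched efficiently.

Our contributions are the following.

- For each fixed budget distribution that is not DFR, we prove that ranking is strongly NP-hard. The rest of the model of [17] is unchanged.
- For all DFR budgets, we prove a structure theorem and derive an approximation scheme. Among distributions of finite rank, a fully polynomial scheme (FPTAS) therefore exists exactly for the DFR ones, unless P = NP.
- We extend the dichotomy to online learning. The regret guarantee for DFR budgets needs no parametric assumption.

## 2 Related Works

**Ranking under cascade models.** Sorting rules for memoryless consumers appear in [2, 12], and [17] gives the rule for multiple purchases. Work beyond the memoryless case has mostly concerned the attention span. Kempe and Mahdian [12] give a constant-factor algorithm and a quasi-polynomial approximation scheme for arbitrary position multipliers. Chen et al. [5] obtain a $1/e$ approximation for spans with increasing failure rate, and allow multiple purchases by relaxing each product's cannibalization factor. Brubach et al. [3] obtain $1/2$ for arbitrary spans, and Penumatsa and Udwani [14] add pricing and correlated values. In these models, the decision to continue does not depend on the number of earlier purchases. That dependence is the subject of this paper.

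**Sequential offers with several acceptances.** Sequential posted pricing [4] and hiring [7, 16] allow a deterministic number of acceptances. Those works give constant-factor algorithms and, in some cases, approximation schemes for fixed accuracy. We know of no earlier classification by the distribution of the budget.

**Techniques.** Our recursion follows the pattern of Lawler's decomposition for total tardiness [13], which splits a sequence around an extreme job. We prune it as in point-based value iteration [15], whose cost is governed by a covering number [10]. The covering bound we use is due to Diakonikolas et al. [6]. Forcing prefix sums to hit targets is the classical way to reduce from 3-Partition [8]. Höhn and Jacobs [9] do this with a cost function that is part of the input. Here the budget distribution is fixed, so the products themselves must create the targets. The regret analysis uses optimism as in [1, 17] and a simulation argument as in [11].

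## 3 Preliminaries

There are $N\ge2$ products. Product $i$ has revenue $r_i\ge0$ and purchase probability $\lambda_i\in[0,1]$. Put $a_i=\lambda_ir_i$ and $r_{\max}=\max_i r_i$. A ranking $\sigma$ shows product $\sigma_k$ in position $k$.

**Consumer choice model.** A consumer has an attention span $V$ and a purchase budget $B$, both in $\{1,2,\dots\}\cup\{\infty\}$. She views products in order and buys a viewed product $i$ with probability $\lambda_i$. She leaves after $V$ views or $B$ purchases. The span, the budget and the purchase decisions are independent. Write
$$G_k=P(V\ge k),\qquad H(n)=P(B>n).$$
Unless stated otherwise, the span is geometric: $G_k=q^{k-1}$, with $q$ part of the input. The model of [17] is the case $H(n)=s^n$.

**Revenue optimization.** For $S\subseteq[N]$, let $X_S$ be a sum of independent $\mathrm{Ber}(\lambda_i)$ variables over $i\in S$, and let $h(S)=\mathbb E H(X_S)$. The expected revenue is
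$$F(\sigma)=\sum_{k=1}^N G_k\,a_{\sigma_k}\,h(\{\sigma_1,\dots,\sigma_{k-1}\}),\qquad \mathrm{OPT}=\max_\sigma F(\sigma). \tag{1}$$
All data are rational, and $H(n)$ is computable in time polynomial in $n$.

**Classes of distributions.** The budget is *DFR* if
$$H(n+1)^2\le H(n)H(n+2)\quad\text{for all } n\ge0. \tag{2}$$
Equivalently, $s_n=H(n+1)/H(n)$ is nondecreasing, where $0/0=0$. The span has *increasing failure rate* (IFR) if $G_{k+1}/G_k$ is nonincreasing. Geometric and deterministic spans are IFR.

Every mixture of geometric budgets is DFR, by the Cauchy–Schwarz inequality. No bounded budget is DFR except $B\equiv1$.

The *rank* $d\le\infty$ of a budget is the dimension of the space spanned by the shifted sequences $(H(n+m))_{n\ge0}$, $m\ge0$. Mixtures of $d$ geometric distributions, and budgets bounded by $d$, have rank at most $d$.

## 4 Ranking Policies Given Consumers' Characteristics

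### 4.1 The Dichotomy

**Theorem 4.1.** *Fix any budget distribution, and let $d$ be its rank.*

*(a) If it is DFR, then for every $\epsilon\in(0,1/2]$, Algorithm 1 finds a ranking with revenue at least $(1-\epsilon)\mathrm{OPT}$. Its running time is a polynomial in the input length times*
$$(N/\epsilon)^{O(\min\{d,\ \log(N/\epsilon)\})}.$$
*This also holds when $H(0),\dots,H(N-1)$ and an arbitrary IFR span are part of the input.*

*(b) If it is not DFR, then finding a ranking with revenue at least $\mathrm{OPT}-1/N$ is NP-hard. This holds with a geometric span, $q\le1-1/N$, $\sum_i r_i\le1$, and all of $q,\lambda_i,r_i$ ratios of polynomially bounded integers.*

In part (b) we have $\mathrm{OPT}\le1$, so a $(1-1/N)$-approximation is also NP-hard. This gives the following classification.

**Corollary 4.2.** *Unless P = NP, a budget distribution of finite rank admits an FPTAS if and only if it is DFR. Unless NP has quasi-polynomial-time algorithms, an arbitrary budget distribution admits a scheme with time quasi-polynomial in the input length and $1/\epsilon$ if and only if it is DFR.*

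**Remark.** By (b), the problem is strongly NP-hard when $B\equiv2$, or when a geometric budget with $s>0$ is capped at any fixed value of at least two. The intuition comes from a product that is expensive and rarely bought. Delaying it risks that the budget runs out first, while advancing it takes attention from other products. When the failure rate rises, these effects balance at an interior position, and the price of the product controls where. Many such products can therefore prescribe the prefix sums of the other purchase probabilities.

### 4.2 Structure of Optimal Rankings

The tractable side also needs more than sorting. Call a ranking *grouped* if products with the same $(\lambda_i,r_i)$ are consecutive. Sorting by any function of $(\lambda_i,r_i)$, with ties broken lexicographically, gives a grouped ranking. This is so even if the function is tuned to the instance.

**Proposition 4.3.** *For each $m\ge2$, there is an instance whose budget is a mixture of $m$ geometric distributions and in which every grouped ranking earns at most $(130/m)\,\mathrm{OPT}$.*

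We replace sorting by a geometric condition. Represent product $i$ by the point $(\lambda_i,a_i)$. To break ties, we compare purchase probabilities and slopes using the perturbed points
$$(1-\tau)(\lambda_i,a_i)+\tau\Big(\frac{i}{N+1},\,i^2\Big),\qquad \tau\downarrow0. \tag{3}$$
Each comparison is the sign of a polynomial in $\tau$ of degree at most two. The polynomial is nonzero, because at $\tau=1$ the points are distinct points of a parabola. Its lowest-order nonzero coefficient therefore decides the comparison for all small $\tau>0$. We call a product *larger* than another if its perturbed purchase probability is larger.

Let $P_j$ be the set of products larger than $j$. List $P_j$ by decreasing slope $(a_i-a_j)/(\lambda_i-\lambda_j)$, and let $E_j(t)$ consist of its first $t$ members. A ranking is *separated* if, for every $j$, the members of $P_j$ that precede $j$ form one of the sets $E_j(t)$.

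**Theorem 4.4.** *If the budget is DFR and the span is IFR, then some optimal ranking is separated.*

**Remark.** In a separated ranking, a ray from each product divides the larger products into those shown before it and those shown after it. The family of separated rankings depends only on the products.

### 4.3 Algorithm

A *block* is a set $X\cap Y$, where $X$ is $[N]$ or some $P_u\setminus E_u(t)$, and $Y$ is $[N]$ or some $E_v(t')$. There are $O(N^4)$ blocks, including the empty set.

Let $I$ be a nonempty block with smallest product $j$. A *split* of $I$ is a triple $(I^-,j,I^+)$ in which $I^-=I\cap E_j(t)$ for some $t$, $I^+=I\setminus(I^-\cup\{j\})$, and both parts are blocks.

The best order of a block depends on the set $S$ shown before it. For $|S|=k<N$, we summarize $S$ by its *profile*
$$f_S(n)=\mathbb E H(n+X_S),\qquad 0\le n\le N-k-1.$$
Adding product $i$ changes the profile by the map $(\Gamma_if)(n)=(1-\lambda_i)f(n)+\lambda_if(n+1)$. An ordering $\pi$ of $I$ placed directly after $S$ contributes $R_k(\pi;f_S)$ to (1), where
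$$R_k(\pi;f)=\sum_{t=1}^{|I|}G_{k+t}\,a_{\pi_t}\,\mathbb E f\big(X_{\{\pi_1,\dots,\pi_{t-1}\}}\big).$$

**Algorithm 1 (Ranking with a DFR budget).**

1. Set $\delta=\epsilon/(2N^3)$ and $\mathcal N_{0,0}=\{f_\emptyset\}$. Sets $\mathcal N_{t,k}$ not otherwise defined are empty.
2. For $t=1,\dots,N$ and $0\le k<N$, let $\mathcal N_{t,k}$ be a maximal subset of $\mathcal N_{t-1,k}\cup\Gamma_t\mathcal N_{t-1,k-1}$ whose pairwise $\ell_\infty$ distances exceed $\delta$. Put $\mathcal N_k=\mathcal N_{N,k}$.
3. For $0\le k\le N$, let the list $\mathcal L(\emptyset,k)$ contain the empty ordering.
4. For each nonempty block $I$, in increasing order of size, and each $0\le k\le N-|I|$:
   - Form all candidates $(\pi^-,j,\pi^+)$, where $(I^-,j,I^+)$ is a split of $I$, $\pi^-\in\mathcal L(I^-,k)$ and $\pi^+\in\mathcal L(I^+,k+|I^-|+1)$.
   - For each $f\in\mathcal N_k$, store in $\mathcal L(I,k)$ one candidate maximizing $R_k(\cdot\,;f)$, if there is a candidate.
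5. Return the best ranking in $\mathcal L([N],0)$.

The algorithm does not need to know the rank $d$.

## 5 Online Learning of the Ranking Policy

We now take the non-contextual online setting of [17]. There are $T\ge2$ independent consumers with the same unknown parameters. The span is geometric, with $q\le1-\epsilon_Q$ for a known $\epsilon_Q\in(0,1)$. The retailer shows ranking $\sigma^t$ to consumer $t$ and observes her views and purchases. The regret is $\mathrm{Reg}_T=\sum_{t=1}^T(\mathrm{OPT}-F(\sigma^t))$.

### 5.1 Estimation of Parameters

Suppose a consumer has reached position $k<N$ with $n$ purchases. Her history reveals only that $V\ge k$ and $B>n$. She therefore continues with probability $q$ if she does not buy, and with probability $w_n=qs_n$ if she does. A visit is thus a sequence of observed tosses of $2N$ coins, with biases
$$\lambda_1,\dots,\lambda_N,\quad q,\quad w_0,\dots,w_{N-2}.$$
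Let $\iota=\log(3NT)$. If a coin $p$ has been tossed $C_p$ times with empirical mean $\hat p$, set $\bar p=\min\{1,\hat p+\sqrt{\iota/C_p}\}$, rounded up to a multiple of $1/(NT)$. Set $\bar p=1$ if $C_p=0$.

### 5.2 Algorithm

The upper bounds $\bar w_n$ need not describe a DFR budget. Taking suffix minima restores that property and preserves optimism.

**Algorithm 2 (Learning with a DFR budget).** In each round:

1. Set $\tilde\lambda_i=\bar\lambda_i$.
2. If the budget distribution is unknown, set
$$\tilde q=\min\{1-\epsilon_Q,\bar q\},\qquad \tilde w_n=\min\{\tilde q,\ \min_{m\ge n}\bar w_m\}.$$
If it is known, set
$$\tilde q=\min\{1-\epsilon_Q,\ \bar q,\ \min_{n:\,s_n>0}\bar w_n/s_n\},\qquad \tilde w_n=\tilde qs_n.$$
3. Run Algorithm 1 with $\epsilon=1/T$ on the model $(\tilde\lambda,\tilde q,\tilde s)$, where $\tilde s_n=\tilde w_n/\tilde q$, held constant beyond $n=N-2$.
4. Show the resulting ranking and update the counts.

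In both cases $\tilde q>0$, and $\tilde s_n\in[0,1]$ is nondecreasing. So Theorem 4.1(a) applies in Step 3.

### 5.3 Regret Analysis

**Theorem 5.1.** *(a) For every DFR budget, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le C\,\frac{r_{\max}}{\epsilon_Q}\Big(N+\sqrt{N\min\{N,1/\epsilon_Q\}\,T\log(NT)}\Big)$$
*for an absolute constant $C$. Up to a polynomial in the input length, its running time is $(NT)^{O(\log(NT))}$. If the budget distribution is known and has rank $d<\infty$, the time is $(NT)^{O(d)}$.*

*(b) Fix a budget distribution that is not DFR, and fix $\alpha>0$. Suppose an algorithm has expected regret at most $r_{\max}\,\mathrm{poly}(N/\epsilon_Q)\,T^{1-\alpha}$. If its time is polynomial in $T$ and the input length, then NP = RP. If its time is quasi-polynomial, then NP has randomized quasi-polynomial-time algorithms. Both conclusions hold even if the algorithm is told all parameters.*

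**Remark.** For geometric budgets, [17] proves regret $O\big((r_{\max}/\epsilon_Q)N\sqrt{T\log T}\big)$. Up to logarithms, part (a) is at least as good over the whole DFR class. The benchmark is the optimal ranking itself. Competing with it takes accuracy polynomially small in $T$, which is why the dependence on $1/\epsilon$ in Theorem 4.1 matters.

## 6 Conclusion

A decreasing failure rate is the exact condition on the purchase budget for ranking to high accuracy, and for learning to rank, in quasi-polynomial time, under standard complexity assumptions. For a fixed distribution of finite rank, it is the exact condition for polynomial time. Mixing geometric budgets across consumers preserves the condition, while any increase in the failure rate breaks it.

## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS, 2024.

[2] G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.

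[3] B. Brubach, N. Grammel, W. Ma, A. Srinivasan. Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963.

[4] T. Chakraborty, E. Even-Dar, S. Guha, Y. Mansour, S. Muthukrishnan. Approximation schemes for sequential posted pricing in multi-unit auctions. WINE, 2010.

[5] N. Chen, A. Li, S. Yang. Revenue maximization and learning in product ranking. arXiv:2012.03800.

[6] I. Diakonikolas, D. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. COLT, 2016. Theorem numbers refer to arXiv:1505.00662.

[7] B. Epstein, W. Ma. Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059.

[8] M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.

[9] W. Höhn, T. Jacobs. On the performance of Smith's rule in single-machine scheduling with nonlinear cost. *ACM Transactions on Algorithms*, 2015.

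[10] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NIPS, 2007.

[11] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[12] D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.

[13] E. Lawler. A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics*, 1977.

[14] S. Penumatsa, R. Udwani. Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

[15] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI, 2003.

[16] M. Purohit, S. Gollapudi, M. Raghavan. Hiring under uncertainty. ICML, 2019.

[17] R. Xu, X. Zhang, B. Li, Y. Zhang, X. Chen, P. Cui. Product ranking for revenue maximization with multiple purchases. NeurIPS, 2022. arXiv:2210.08268.

## A Limitations

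The dichotomy concerns high accuracy, and Theorem 4.1(b) does not exclude a polynomial-time algorithm for each fixed $\epsilon$. For DFR budgets, we do not settle exact optimization. We also do not show that quasi-polynomial time is necessary when the rank is infinite or the distribution is unknown. As in [17], the list is fixed during a visit and interests in different products are independent. The polynomial exponents are large, and we report no experiments.

## B Omitted Proofs

We write $S+i$ for $S\cup\{i\}$. Theorem 4.4 is proved before Theorem 4.1(a), which uses it.

### B.1 Proof of Theorem 4.1(b)

We reduce from 3-Partition, which is strongly NP-complete [8]. The input consists of integers $x_1,\dots,x_{3m}\in(b/4,b/2)$, written in unary, with sum $mb$. The question is whether they can be divided into $m$ groups of sum $b$. Equivalently, it is whether some ordering has all of $b,2b,\dots,mb$ among its prefix sums. Constants in $O(\cdot)$ depend only on the budget distribution.

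**Step 1: leading products.** Choose $n_0$ with $H(n_0)H(n_0+2)<H(n_0+1)^2$. Let $A$ consist of $n_0$ products with purchase probability $1$ and one with rational purchase probability $\xi\in(0,1)$. Then $h(A)>0$. Define
$$f(n)=\frac{\mathbb E H(n+X_A)}{h(A)}\in[0,1].$$
As $\xi\to0$, we have $f(n)\to H(n_0+n)/H(n_0)$. Fix $\xi$ small enough that $f(2)<f(1)^2$.

The choice of $n_0$ gives $H(n_0+2)<H(n_0)$. Since $X_A$ takes both values $n_0$ and $n_0+1$, it follows that $f(1)<1$. Hence there are rational constants $c\in(0,1)$ and $\kappa\in(0,1]$ with
$$f(0)=1,\qquad f(1)=1-c,\qquad f(2)=(1-c)^2-\kappa.$$
Put $\mu=\kappa/(2c^2)$.

**Step 2: core products.** Let
$$K=12m^3b,\qquad L=Kmb,\qquad M=mL^3.$$
There are $n=3m+mM$ core products, each with two parameters $\ell_i$ and $\omega_i$.

- For each $x_i$ there is a *number product*, with $\ell_i=Kx_i$ and $\omega_i=-\ell_i^2$.
- For each $j\in[m]$ there are $M$ *markers*, with target $t_i=jKb$, $\ell_i=0$ and $\omega_i=-2t_i$.

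Let $Z=n+L=\sum_i(1+\ell_i)$, so that $|\omega_i|\le Z^2$. Let $\eta=1/(C_1Z^5)$, where $C_1$ is a large integer constant. Set
$$q=1-\eta,\qquad \lambda_i=\eta\ell_i/c,\qquad a_i=1+q\ell_i+\eta\mu\omega_i.$$
For large $C_1$, we have $\lambda_i\le1$ and $1/2\le a_i\le1+\ell_i$. For now the markers have $\lambda_i=0$ and $a_i>0$. Formula (1) still makes sense, and we repair this at the end of Step 3.

Fix an order of the core products and label them by position. When placed directly after $A$, they contribute $q^{|A|}h(A)F_0$ to the revenue, where
$$F_0=\sum_{k=1}^nq^{k-1}a_k\,\mathbb E f(X_{[k-1]}).$$

**Step 3: a second-order expansion.** Put
$$z_k=\sum_{i<k}\ell_i,\qquad Y_k=2\sum_{i<j<k}\ell_i\ell_j=z_k^2-\sum_{i<k}\ell_i^2.$$
We claim that
$$F_0=\mathrm{const}-\mu\eta^2\Phi+O(\eta^3Z^5),\qquad \Phi=\sum_{k=1}^n\big[\omega_k(k-1+z_k)+Y_k\big]. \tag{4}$$
Here and below, "const" denotes a quantity that does not depend on the order.

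The difference $f(x)-(1-c)^x+\kappa\binom x2$ vanishes for $x\le2$. For $x\ge3$, its absolute value is at most $1+\binom x2\le4\binom x3$. Also, $\mathbb E\binom{X_S}{j}$ is the $j$-th elementary symmetric polynomial in $(\lambda_i)_{i\in S}$. Therefore
$$\mathbb E f(X_{[k-1]})=\prod_{i<k}(1-\eta\ell_i)-\mu\eta^2Y_k+O(\eta^3Z^3).$$
Write $Q_k=q^k\prod_{i\le k}(1-\eta\ell_i)$. Since $\sum_ka_k\le Z$,
$$F_0=\sum_ka_kQ_{k-1}-\mu\eta^2\sum_kq^{k-1}a_kY_k+O(\eta^3Z^4).$$

For the first sum, we have $Q_{k-1}-Q_k=\eta(1+q\ell_k)Q_{k-1}$ and $Q_{k-1}=1-\eta(k-1+z_k)+O(\eta^2Z^2)$. Thus
$$\sum_ka_kQ_{k-1}=\frac{1-Q_n}{\eta}+\eta\mu\sum_k\omega_k-\mu\eta^2\sum_k\omega_k(k-1+z_k)+O(\eta^3Z^5).$$
The first two terms do not depend on the order.

For the second sum, we have $q^{k-1}a_k=1+\ell_k+O(\eta Z^2)$ and $0\le Y_k\le Z^2$. Moreover, $\sum_k\ell_kY_k=2\sum_{i<j<k}\ell_i\ell_j\ell_k$ does not depend on the order. So the second sum equals $\mathrm{const}+\sum_kY_k+O(\eta Z^5)$. This proves (4).

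Now give each marker purchase probability $\eta^3$, keeping $a_i$ fixed. Each expectation in $F_0$ changes by at most $n\eta^3$, so $F_0$ changes by at most $Z^2\eta^3$. Hence (4) still holds, and all revenues $r_i=a_i/\lambda_i$ are finite.

**Step 4: the gap.** Observe that
$$-\sum_k\sum_{i<k}\ell_i^2=\mathrm{const}+\sum_k\ell_k^2(k-1).$$
This cancels the terms $\omega_k(k-1)$ of the number products. For a marker in position $k$, write $k-1=u_k+v_k$, where $u_k$ counts earlier markers and $v_k$ counts earlier number products. Completing the square gives
$$\Phi=\mathrm{const}+\underbrace{\sum_{\text{markers}}(z_k-t_k)^2}_{\Psi_1}+\underbrace{\sum_{\text{markers}}(-2t_ku_k)}_{\Psi_2}+\underbrace{\sum_{\text{markers}}(-2t_kv_k)}_{\Psi_3}+\underbrace{\sum_{\text{numbers}}(z_k^2-\ell_k^2z_k)}_{\Psi_4}.$$
For every order, $-6m^2ML\le\Psi_3\le0$ and $|\Psi_4|\le3mL^3$. By the rearrangement inequality, $\Psi_2$ is smallest when the markers appear in nondecreasing order of target.

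Suppose a 3-partition exists. Let $\pi^\circ$ list the first group, the markers with target $Kb$, the second group, the markers with target $2Kb$, and so on. This order has $\Psi_1=0$ and minimizes $\Psi_2$.

Call a core order $\pi$ *bad* if some $jb$, $j\in[m]$, is not a prefix sum of the $x_i$ in the order that $\pi$ induces. Then all $M$ markers with target $jKb$ have $|z_k-t_k|\ge K$, so $\Psi_1\ge MK^2$. Since $6m^2L=K^2/2$ and $K\ge12$,
$$\Phi(\pi)-\Phi(\pi^\circ)\ge MK^2-6m^2ML-6mL^3=M(K^2/2-6)\ge1.$$
The error in (4) is $O(\eta^2/C_1)$. For large $C_1$, every bad order $\pi$ therefore satisfies
$$F_0(\pi^\circ)-F_0(\pi)\ge\mu\eta^2/2. \tag{5}$$

**Step 5: the full instance.** Give each leading product $a_i=Z/\eta$. Add *null products*, with $r_i=0$ and $\lambda_i=1$, in a number fixed below.

Suppose $i$ and $j$ occupy positions $k$ and $k+1$ after a set $S$. The advantage of showing $i$ first is
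$$q^{k-1}\big[a_i\big(h(S)-qh(S+j)\big)-a_j\big(h(S)-qh(S+i)\big)\big]\ge q^{k-1}h(S)(\eta a_i-a_j).$$
So adjacent swaps move the leading products to the front and the null products to the end. These swaps lose no revenue and preserve the core order. By (5), if a 3-partition exists, then every ranking with a bad core order falls short of OPT by at least
$$g=q^{|A|}h(A)\mu\eta^2/2.$$

Let $R=\lceil\sum_ir_i\rceil$, and divide all revenues by $R$. Choose the number of null products so that $N>\max\{R/g,1/\eta\}$. The quantities $R$, $1/g$ and $N$, and all numerators and denominators, are polynomially bounded in $m$ and $b$.

If a 3-partition exists, any ranking within $1/N$ of OPT has a core order that is not bad, and so exhibits a 3-partition. If none exists, every core order is bad. Checking the prefix sums decides the instance. ∎

### B.2 Proof of Proposition 4.3

Let $n=m^{2m}$ and $q=1-1/(mn)$. There are $m$ classes of products. Class $i$ contains $\nu\ge n$ copies of a product with $\lambda_i=m^{2i}/n$ and $r_i=m^{-i}$. A consumer has type $j\in[m]$ with probability $m^{-j}/Z$, where $Z=\sum_jm^{-j}$. Type $j$ has a geometric budget with $1-s=\theta_j=m^{-2j}$.

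Consider a ranking that starts with $n$ copies of class 1, then $n$ copies of class 2, and so on. We use $1-x\ge4^{-x}$ for $x\in[0,1/2]$. Type $j$ reaches each of these copies of class $j$ with probability at least
$$q^{mn}\prod_{i\le j}\big(1-m^{2(i-j)}/n\big)^n\ge4^{-1-4/3}\ge1/26.$$
She therefore yields at least $m^j/26$, and $\mathrm{OPT}\ge m/(26Z)$.

A grouped ranking starts with all $\nu$ copies of some class $i$. From these, type $j$ yields at most
$$\frac{a_i}{1-q+q\theta_j\lambda_i}\le\min\Big\{\frac{a_i}{1-q},\frac{r_i}{\theta_j}\Big\}=\min\{m^{i+1},m^{2j-i}\}.$$
Averaging over types gives at most $\big(\sum_{j\le i}m^{j-i}+\sum_{j>i}m^{i+1-j}\big)/Z\le4/Z$. The later positions contribute at most $q^\nu/(1-q)$, which is below $1/Z$ for large $\nu$. The total is at most $5/Z$. ∎

### B.3 Proof of Theorem 4.4

**Reduction to general position.** Perturb the products by (3). Also replace each ratio $g_k=G_{k+1}/G_k$ by $(1-2\tau)g_k+\tau$, which preserves IFR. There are finitely many rankings, so one of them is optimal along a sequence $\tau\downarrow0$. By continuity it is optimal at $\tau=0$.

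It thus suffices to show that every optimal ranking is separated under the following conditions: $a_i>0$; the $\lambda_i\in(0,1)$ are distinct; no three points are collinear; and $G_1>\dots>G_N>0$.

Under these conditions $h(S)\ge P(X_S=0)>0$. Define
$$D(S)=\mathbb E[H(X_S)-H(X_S+1)],\qquad \theta(S)=D(S)/h(S),$$
so that $h(S+i)=h(S)-\lambda_iD(S)$. Put $\gamma_k=G_{k+1}/(G_k-G_{k+1})$ for $k<N$, and $\gamma_N=0$. By IFR, $\gamma_k$ is nonincreasing. Finally, let
$$J_i(u)=\frac{a_iu}{1+\lambda_iu},$$
which is nondecreasing in $u\ge0$.

**Lemma B.1.** *For $i\notin S$, the value $\theta(S+i)$ is nonincreasing in $\lambda_i$. In particular, $\theta(S+i)\le\theta(S)$.*

*Proof.* Let $h_j=\mathbb E H(X_S+j)$. By (2) and Cauchy–Schwarz,
$$h_1\le\mathbb E\sqrt{H(X_S)H(X_S+2)}\le\sqrt{h_0h_2}.$$
We have
$$1-\theta(S+i)=\frac{(1-\lambda_i)h_1+\lambda_ih_2}{(1-\lambda_i)h_0+\lambda_ih_1}.$$
Its derivative in $\lambda_i$ has the sign of $h_0h_2-h_1^2\ge0$, and at $\lambda_i=0$ it equals $1-\theta(S)$. ∎

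**Lemma B.2.** *Let $\sigma$ be any ranking, with products $i$ and $j$ in positions $x<y$. Let $\sigma'$ exchange them. For $k>x$, put $U_k=\{\sigma_1,\dots,\sigma_{k-1}\}\setminus\{i\}$ and $u_k=\gamma_{k-1}\theta(U_k)$. Then there are weights $\beta_k>0$ such that*
$$F(\sigma)-F(\sigma')=\sum_{k=x+1}^y\beta_k\big[(a_i-a_j)-(\lambda_i-\lambda_j)J_{\sigma_k}(u_k)\big]. \tag{6}$$

*Proof.* Only positions $x,\dots,y$ contribute to the difference.

- Position $x$ contributes $(a_i-a_j)G_xh(U_{x+1})$.
- Each position $k$ with $x<k<y$ contributes $-(\lambda_i-\lambda_j)G_ka_{\sigma_k}D(U_k)$.
- Position $y$ contributes
$$G_y\big[a_jh(U_y+i)-a_ih(U_y+j)\big]=-(a_i-a_j)G_yh(U_{y+1})-(\lambda_i-\lambda_j)G_ya_jD(U_y).$$

Define
$$\beta_k=G_{k-1}h(U_k)-G_kh(U_{k+1})=(G_{k-1}-G_k)\,h(U_k)\,(1+\lambda_{\sigma_k}u_k)>0.$$
These weights sum to $G_xh(U_{x+1})-G_yh(U_{y+1})$. Also $\beta_kJ_{\sigma_k}(u_k)=G_ka_{\sigma_k}D(U_k)$. Adding the contributions gives (6). ∎

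**Decreasing slopes.** Take an optimal ranking and label the products by position. Define
$$v_k=\gamma_k\theta([k-1]),\qquad \rho_k=J_k(v_k).$$
By Lemma B.1, $v_k$ is nonincreasing. For positions $k$ and $k+1$, optimality and (6) give $a_k-a_{k+1}\ge(\lambda_k-\lambda_{k+1})J_{k+1}(v_k)$. This rearranges to $a_k(1+\lambda_{k+1}v_k)\ge a_{k+1}(1+\lambda_kv_k)$. Hence
$$\rho_k\ge J_{k+1}(v_k)\ge\rho_{k+1}. \tag{7}$$
We show that the ray of slope $\rho_y$ from product $y$ separates the larger products.

**Larger products before $y$.** Let $x<y$ and $\lambda_x>\lambda_y$. In (6) we have $U_k\subseteq[k-1]$ and $\gamma_{k-1}\ge\gamma_k$, so $u_k\ge v_k$. Thus $J_k(u_k)\ge\rho_k\ge\rho_y$ for $x<k\le y$. Since (6) is nonnegative,
$$a_x-a_y\ge\rho_y(\lambda_x-\lambda_y). \tag{8}$$

**Larger products after $y$.** Let $z>y$ and $\lambda_z>\lambda_y$. We claim that
$$a_z-a_y\le\rho_y(\lambda_z-\lambda_y). \tag{9}$$

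First suppose that $y$ is the smallest of the products $y,\dots,z$. Apply Lemma B.2 to the ranking in which $y$ and $z$ have been exchanged. Exchanging them back cannot lose revenue, so
$$0\ge\sum_{y<k<z}\beta_k\big[(a_z-a_y)-(\lambda_z-\lambda_y)J_k(u_k)\big]+\beta_z\big[(a_z-a_y)-(\lambda_z-\lambda_y)J_y(u_z)\big],$$
where $u_k=\gamma_{k-1}\theta([k-1]\setminus\{y\})$. It suffices to show that each value of $J$ here is at most $\rho_y$.

For the last term, $[z-1]\setminus\{y\}\supseteq[y-1]$ and $\gamma_{z-1}\le\gamma_y$. So $u_z\le v_y$ and $J_y(u_z)\le\rho_y$.

For $y<k<z$, the set $[k-1]\setminus\{y\}$ equals $[k-2]$ if $k=y+1$. Otherwise it arises from $[k-2]$ by replacing $y$ with the larger product $k-1$. In both cases Lemma B.1 gives $u_k\le v_{k-1}$. By (7), $J_k(u_k)\le J_k(v_{k-1})\le\rho_{k-1}\le\rho_y$. This proves (9) in the first case.

Now suppose the smallest of $y,\dots,z$ is a product $p$ with $y<p<z$. By (8), $a_y-a_p\ge\rho_p(\lambda_y-\lambda_p)$. By the first case, $a_z-a_p\le\rho_p(\lambda_z-\lambda_p)$. Subtracting gives
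$$a_z-a_y\le\rho_p(\lambda_z-\lambda_y)\le\rho_y(\lambda_z-\lambda_y),$$
which proves (9) in general.

The slopes from $y$ to the members of $P_y$ are distinct. By (8) and (9), the members that precede $y$ are those with the largest slopes. So the ranking is separated. ∎

### B.4 Proof of Theorem 4.1(a)

**The sets $\mathcal N_k$ cover all profiles.** Each map $\Gamma_t$ is nonexpansive in $\ell_\infty$. By maximality, each vector discarded in Step 2 is within $\delta$ of a retained one. By induction on $t$, the profile of each $k$-element subset of $[t]$ is within $t\delta$ of $\mathcal N_{t,k}$. Thus each profile with $|S|=k$ is within $N\delta$ of $\mathcal N_k$.

**These sets are small.** Every member of $\mathcal N_{t,k}$ is the profile of a $k$-element set, and distinct members are more than $\delta$ apart. We use two bounds.

First, each profile is the restriction of a convex combination of shifts of $H$. It therefore lies in the unit ball of a normed space of dimension at most $d$. Comparing volumes of balls gives $|\mathcal N_{t,k}|\le(1+2/\delta)^d$.

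Second, $\|f_S-f_{S'}\|_\infty\le d_{\mathrm{TV}}(X_S,X_{S'})$, because $0\le H\le1$. By [6, Theorem 1.4], for $k\ge1$ and $\zeta\le1/2$, the distributions of sums of $k$ independent Bernoulli variables have a $\zeta$-cover in total variation of size $k\,(1/\zeta)^{O(\log(1/\zeta))}$. Take $\zeta=\delta/2$. No two members of $\mathcal N_{t,k}$ can be covered by the same point, so $|\mathcal N_{t,k}|\le N(1/\delta)^{O(\log(1/\delta))}$.

Hence $\nu:=\max_{t,k}|\mathcal N_{t,k}|\le(N/\epsilon)^{O(\min\{d,\log(N/\epsilon)\})}$. There are $O(N^5)$ pairs $(I,k)$. Each has at most $N\nu^2$ candidates, evaluated at no more than $\nu$ profiles. Each evaluation takes polynomial time by convolution, and all numbers have polynomial bit length. This proves the time bound.

**An optimal ranking decomposes into splits.** Let $\sigma^*$ be a separated optimal ranking, given by Theorem 4.4. Define its *nodes* recursively. The set $[N]$ is a node. If $I$ is a nonempty node with smallest product $j$, then the parts $I^-$ and $I^+$ of $I$ before and after $j$ are nodes.

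By induction, each nonempty node $I$ is an interval of $\sigma^*$, and its left and right neighbors $u$ and $v$, when they exist, are smaller than all its members. Hence
$$I=\{i\in P_u: i\text{ follows }u\}\cap\{i\in P_v: i\text{ precedes }v\},$$
where a missing neighbor contributes $[N]$. Since $\sigma^*$ is separated, every node is a block, and $(I^-,j,I^+)$ is a split.

**The loss.** Let $a_{\max}=\max_ia_i$ and $\Delta=2N^2a_{\max}\delta$. Let $I$ be a nonempty node, preceded in $\sigma^*$ by a set $S$ of size $k$. We show by induction on $|I|$ that some $\pi\in\mathcal L(I,k)$ satisfies
$$R_k(\pi;f_S)\ge R_k(\sigma^*|_I;f_S)-|I|\Delta.$$

The contributions of $j$ and $I^+$ depend on the set $I^-$ but not on its order. So the induction hypothesis for the nonempty parts gives a candidate that loses at most $(|I|-1)\Delta$ at $f_S$.

Choose $f\in\mathcal N_k$ within $N\delta$ of $f_S$. For every ordering of $I$, the values of $R_k$ at $f$ and at $f_S$ differ by at most $Na_{\max}\cdot N\delta=\Delta/2$. The candidate stored for $f$ therefore loses at most another $\Delta$. This completes the induction.

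For $I=[N]$, the loss is at most $N\Delta=\epsilon a_{\max}$. Any product can be shown first, so $a_{\max}\le\mathrm{OPT}$. ∎

### B.5 Proof of Theorem 5.1

Put $W=r_{\max}/\epsilon_Q$. Let $\tilde F$ and $\widetilde{\mathrm{OPT}}$ refer to a model with biases $\tilde p$ that satisfy $\tilde w_n\le\tilde q\le1-\epsilon_Q$.

**Lemma B.3.** *If $\tilde p\ge p$ for every coin, then $\widetilde{\mathrm{OPT}}\ge\mathrm{OPT}$.*

*Proof.* The probability of reaching position $k$ is
$$\sum_{n=0}^{k-1}P\big(X_{\{\sigma_1,\dots,\sigma_{k-1}\}}=n\big)\,q^{k-1-n}\prod_{m<n}w_m.$$
So raising $q$ and the $w_m$ does not lower the revenue of any ranking.

Next raise the purchase probabilities one at a time. With $r_i$ fixed, $F(\sigma)$ is affine in $\lambda_i$. It is thus a convex combination of its values at $0$ and at $\tilde\lambda_i$. The value at $0$ is at most the revenue, at $\tilde\lambda_i$, of the ranking that moves $i$ to the end. Both values are therefore at most the optimum at $\tilde\lambda_i$. ∎

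**Lemma B.4.** *For every ranking, $\tilde F(\sigma)-F(\sigma)\le W\,\mathbb E\sum|\tilde p-p|$. The sum runs over the tosses made during one visit in the true model.*

*Proof.* Consider the process that uses the true biases for its first $j$ tosses and the biases $\tilde p$ afterward. Its expected revenue is $\tilde F(\sigma)$ for $j=0$ and $F(\sigma)$ for $j=2N$. Processes $j-1$ and $j$ differ only at toss $j$, which both reach under the true model. Given either outcome of that toss, the expected revenue from that toss onward lies between $0$ and $r_{\max}/(1-\tilde q)\le W$. So the two expected revenues differ by at most $W\,\mathbb E\big[\mathbf 1\{\text{toss }j\text{ occurs}\}\,|\tilde p-p|\big]$, where $p$ is the coin used in toss $j$. Sum over $j$. ∎

**Proof of (a).** Draw an independent sequence of outcomes for each coin in advance. The coin $q$ is tossed at most $N$ times per visit, and each other coin at most once. So at most $3NT$ pairs of a coin and a sample size can occur. By Hoeffding's inequality and a union bound, all estimates satisfy $|\hat p-p|\le\sqrt{\iota/C_p}$, except with probability at most $6NTe^{-2\iota}\le1/T$.

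Suppose the estimates at the start of round $t$ satisfy these bounds. Then $\bar p\ge p$ for every coin. By DFR, $\bar w_m\ge w_m\ge w_n$ for $m\ge n$. Also $\bar w_n/s_n\ge q$ whenever $s_n>0$. Hence both versions of Step 2 give $p\le\tilde p\le\bar p$ for every coin.

Let $b_t$ be the sum, over the tosses of round $t$, of
$$\min\{1,2\sqrt{\iota/C_p}\}+\frac1{NT},$$
with counts taken at the start of the round. Theorem 4.1(a) and the two lemmas give
$$\mathrm{OPT}-F(\sigma^t)\le\frac WT+\tilde F(\sigma^t)-F(\sigma^t)\le\frac WT+W\,\mathbb E[b_t\mid\text{history}].$$
Any round has regret at most $W$. Therefore $\mathbb E[\mathrm{Reg}_T]\le W\big(2+\mathbb E\sum_tb_t\big)$.

Let $n_p$ be the total number of tosses of coin $p$. At its $j$-th toss, the count used in $b_t$ is at least $j-N$ for the coin $q$, and equals $j-1$ for the other coins. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$,
$$\sum_tb_t\le2+3N+4\sum_p\sqrt{\iota n_p}\le2+3N+4\sqrt{2N\iota\sum_pn_p}.$$
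Each view causes at most two tosses, so $\mathbb E\sum_pn_p\le2T\min\{N,1/\epsilon_Q\}$. Jensen's inequality gives the regret bound.

The time bounds follow from Theorem 4.1(a) with $\epsilon=1/T$. When the budget distribution is known, the optimistic model has the true values $H(0),\dots,H(N-1)$, so the bound for rank $d$ applies.

**Proof of (b).** Build the instance of Section B.1 and take $\epsilon_Q=1/N$. Since $r_{\max}\le1$, there is a horizon $T=\mathrm{poly}(N)$ at which the assumed regret bound is at most $T/(4N)$. Run the algorithm on $T$ simulated consumers. The rational coins can be simulated in polynomial time with total error probability below $1/10$.

By Markov's inequality, with probability at least $3/4$ some displayed ranking is within $1/N$ of OPT. Accept exactly when a displayed ranking has a core order that is not bad. This procedure never accepts a no-instance of 3-Partition, and accepts a yes-instance with probability above $1/2$. It runs in polynomial or quasi-polynomial time whenever the learning algorithm does. ∎
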